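# Finding Graphs with Arbitrary Real Weights on an Imprecise, Uncalibrated Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The known optimal algorithms for finding a graph with arbitrary real weights do arithmetic on exact query answers. We show that neither exactness nor arithmetic is needed, and we determine what each digit of precision is worth.

In our model the algorithm sees no numbers. It may compare, free of charge, the weights of queries it has already made. A comparison may be inconclusive when the two weights agree up to a relative tolerance $\eta\le 1/2$. Let the graph have $n$ vertices and at most $m$ edges, with $m$ and $\eta$ known and with weights of any signs and magnitudes. We give a randomized adaptive polynomial time algorithm that finds all edges with probability $1-O(m^{-1/2})$, using an expected
$$O\left(\frac{m\log n}{\log\min\{m,1/\eta\}}\right)$$
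additive or cross-additive queries. We prove a matching lower bound for every $\eta$ when $m\le n^{2-\varepsilon}$. The upper bound also holds for coin weighing and, with cross-additive queries, for uniform hypergraphs of any fixed rank.

**Keywords:** graph finding, coin weighing, relative error, ranking-based algorithms, query complexity

## 1. Introduction

**Graph finding.** A weighted graph is hidden on a known vertex set. The weight of an *additive query* $S$ is the total weight of the edges inside $S$. The weight of a *cross-additive query* $(A,B)$, with $A$ and $B$ disjoint, is the total weight of the edges between them.

Two extremes are well understood. If a query only reveals whether it contains an edge, $O(m\log n)$ queries suffice (Angluin and Chen, 2008). If it reveals its exact weight, $O(m\log n/\log m)$ queries suffice. The second bound was first proved non-constructively (Choi and Kim, 2010; Bshouty and Mazzawi, 2011). Kim (2012) attained it in polynomial time for weights of comparable magnitudes, and Choi (2013) did so for arbitrary real weights.

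Choi's algorithm allows arbitrary weights, but it needs a perfect instrument. It forms linear combinations of answers and subtracts the contributions it already knows. If one weight is far larger than another, the slightest relative error in an answer erases the smaller one. The motivating applications offer no such instrument. Laboratory readings have few significant digits and a nonlinear response, and many evolutionary algorithms see only how their trials rank. We ask whether the gain of $\log m$ survives under these conditions.

**The scale.** Fix $\eta\in[0,1/2]$. The algorithm is never told the weight of a query. It may compare any two queries made so far. If their weights are $a$ and $b$, the outcome is

- "$<$", allowed only if $a<b$;
- "$>$", allowed only if $a>b$;
- "$\approx$", allowed only if $|a-b|\le\eta\max\{|a|,|b|\}$.

An adversary chooses among the allowed outcomes. It knows the graph and the past, but not the algorithm's future random choices. We count queries, not comparisons. We call this an *$\eta$-scale*, and put
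$$L=\min\{m,1/\eta\},$$
with $L=m$ when $\eta=0$.

Answers passed through an unknown strictly increasing function give a $0$-scale. Numerical answers with relative error at most $\eta/4$ give an $\eta$-scale: declare "$\approx$" when some weight is consistent with both answers.

**Problem 1 (Graph finding)** Given $n$, $\eta$ and $2\le m\le\binom n2$, use an $\eta$-scale to find the edges of a hidden loopless graph with $n$ vertices, at most $m$ edges, and arbitrary non-zero real weights.

**Theorem 1** *A randomized adaptive polynomial time algorithm solves Problem 1 with probability $1-O(m^{-1/2})$, using an expected $O(m\log n/\log L)$ additive queries.*

Thus the bound of Choi (2013) can be reached, in expectation, from the ranking of the answers alone. It can also be reached from answers with $\varepsilon\log m$ significant bits, however widely the weights range. For constant $\eta$ we recover the bound of Angluin and Chen. If the scale does show numbers, $m$ further queries give every weight to the scale's own relative accuracy. To our knowledge, no bound below $O(m\log n)$ was known for weights of unrestricted range, either under relative error or from rankings.

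**Coin weighing and hypergraphs.** In a $d$-uniform hypergraph, a cross-additive query consists of $d$ disjoint sets. Its weight is the total weight of the edges with one vertex in each set. The case $d=1$ is coin weighing, where the coins of non-zero weight are called *counterfeit*.

**Problem 2 (Coins and hypergraphs)** Given $n$, $\eta$ and $2\le m\le\binom nd$, use an $\eta$-scale to find the edges of a hidden $d$-uniform hypergraph with $n$ vertices, at most $m$ edges, and arbitrary non-zero real weights.

**Theorem 2** *For every fixed $d\ge1$, a randomized adaptive polynomial time algorithm solves Problem 2 with probability $1-O(m^{-1/2})$, using an expected $O(m\log n/\log L)$ cross-additive queries.*

With exact answers, a cross-additive query in a graph is a signed sum of three additive queries. An $\eta$-scale cannot subtract, so Theorem 1 does not follow from Theorem 2.

Restricted answers have been studied in several related settings. Doerr and Winzen (2014) defined ranking-based query complexity and showed that rankings suffice for the classical $O(n/\log n)$ bound when all weights have equal magnitude. Emad and Milenkovic (2014) study quantized counts, and Wang, Gabrys and Vardy (2023) study tests governed by their largest contribution. Li and Wang (2021) allow bounded additive error for equal weights. Work on comparison oracles, such as Fox and Woodruff (2026), charges for each comparison, so each step there yields only a constant number of bits.

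**Optimality.** The dependence on $\eta$ cannot be improved.

**Theorem 3** *Let $3\le m\le\frac12\binom nd$. Any algorithm that uses an $\eta$-scale to find each unweighted $d$-uniform hypergraph with $m$ edges with probability at least $2/3$ needs, in the worst case, an expected*
$$\Omega\left(\frac{m\log\big(\binom nd/m\big)}{\log L}\right)$$
*queries. This holds even if a query may be any set of potential edges and its weight is reported numerically with relative error $\eta$.*

Hence Theorems 1 and 2 are optimal for all $\eta$ when $m\le n^{d-\varepsilon}$, with $d=2$ for graphs. In this range, a scale with $b\ge2$ significant bits needs $\Theta(m\log n/\min\{b,\log m\})$ queries.

For $\eta>0$, Theorem 1 does not extend to hypergraphs with edges of size at most three. This follows from a construction of Angluin and Chen (2006). Take three disjoint cliques of order $\Theta(\sqrt m)$ with unit weights, and add one triple of weight $\eta$ that meets all three. The adversary can conceal the triple in every query that contains a clique edge. Any other query tests at most one triple, so $\Omega(m^{3/2})$ queries are needed.

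Section 2 collects two tools. Section 3 treats coins, and Section 4 proves Theorems 2 and 1. Theorem 3 is proved in Appendix A.

## 2. Preliminaries

We write $w(\cdot)$ for the weight of a query, and $\log$ has base 2. Constants may depend on $d$, and we do not optimize them.

A *$d$-partite instance of size $\nu\ge2$* consists of disjoint sets $V_1,\dots,V_d$ of at most $\nu$ vertices each. Its edges are those with one vertex in each $V_i$, and its queries are tuples of subsets $A_i\subseteq V_i$. A procedure is *reliable* if it outputs only true edges, and outputs all of them with probability at least $1-\nu^{-a}$. Here $a$ is any constant chosen in advance. It affects only constant factors in the query count.

### 2.1. Search with Zero Tests

Comparing a query with the empty query reveals the sign of its weight exactly, because $\eta<1$. The next lemma uses nothing more. Part (c) adapts the independent-set method of Angluin and Chen (2008) to signed weights.

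**Lemma 4** *Let $k$ be the number of edges, which need not be known.*

*(a) In a $d$-partite instance, or with additive queries on at most $\nu$ vertices, a procedure* FIND *uses $O(\log\nu)$ queries and returns an edge or "none". If $k>0$, it returns "none" with probability at most $\nu^{-a}$.*

*(b) A $d$-partite instance can be solved reliably with $O((k+1)\log\nu)$ queries.*

*(c) With probability at least $1-\nu^{-a}$, a graph on at most $\nu$ vertices can be found with $O((k+1)\log\nu)$ additive queries.*

**Proof** (a) A non-zero multilinear polynomial of degree $d$ is non-zero on at least a $2^{-d}$ fraction of the cube. So $O(\log\nu)$ uniformly random queries include one of non-zero weight, with the required probability.

In the partite case, bisect its sets one after another, always keeping a half of non-zero weight. In the additive case, split $S$ into three nearly equal parts. Since
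$$w(S)=\sum_{i<j}w(S_i\cup S_j)-\sum_iw(S_i),$$
one of these six sets has non-zero weight. Continue with that set until two vertices remain.

(b) Find an edge, and let $x$ be its vertex in $V_1$. Find all edges through $x$ by induction on $d$, delete $x$, and repeat. This takes $O(k+1)$ calls of FIND.

(c) Call FIND and delete both ends of the returned edge, until it says "none". The remaining vertices form the first independent class.

Now take the at most $2k$ deleted vertices in turn. Use FIND to test each against the classes in order. Put it in the first class where it has no neighbor, or open a new class. Each rejection is witnessed by a different edge, so this takes $O(k+1)$ calls.

Any two classes are joined by an edge, so there are at most $k$ pairs of classes. Between two independent sets, an additive query is a cross-additive query. Apply (b) to each pair. ∎

### 2.2. A Search Matrix from the Affine Plane

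The next lemma plays the role of the search matrices of Lindström (1965) and Bshouty (2009). Its decoding is not sequential, so errors do not propagate from one set to the next.

**Lemma 5** *Let $C_1,\dots,C_{s^2}$ be disjoint sets of coins, and give each coin $u$ a digit $z(u)\in\{0,\dots,s-1\}$. One can construct $5s^2$ subsets of $\bigcup_iC_i$ such that each sum $\sum_{u\in C_i}z(u)w(u)$ is a signed sum of the weights of at most $2s+1$ of them.*

**Proof** Take a prime $p\in[s,2s]$ and distinct lines $\Lambda_1,\dots,\Lambda_{s^2}$ in $\mathbb F_p^2$. For $u\in C_i$, let $P(u)$ be any $z(u)$ points of $\Lambda_i$. For each point $x$ and each $i$, put
$$S_x=\{u:x\in P(u)\},\qquad T_i=\{u\notin C_i:P(u)\cap\Lambda_i\ne\emptyset\}.$$
Distinct lines share at most one point. Therefore
$$\sum_{x\in\Lambda_i}w(S_x)-w(T_i)=\sum_{u\in C_i}z(u)w(u).$$
There are $p^2+s^2\le5s^2$ sets, and we pad the list with empty ones. ∎

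## 3. Coin Weighing Algorithm

Call $s$ *admissible* if $s=2^{2^i}$ for an integer $i$, $s_0\le s\le\nu$, and $\eta\le s^{-52}$. Here $s_0$ is a large constant. Put $\ell=\lceil\log\nu/\log s\rceil$.

**Lemma 6** *Let $s$ be admissible. Among at most $\nu$ coins, the $k$ counterfeits can be found reliably with an expected $O(k\ell+s^{52}\log\nu)$ queries. The number $k$ need not be known, and the time is polynomial in $\nu$.*

### 3.1. Algorithm Overview and Main Ideas

Like Choi (2013), we throw the coins into random buckets and sort the buckets by weight. Most occupied buckets hold one counterfeit, and we want $\log s$ bits about its identity per query. The sorted list breaks into stretches of two kinds, and each kind supplies these bits for a different reason.

**Separated weights serve as names.** Take $s$ buckets whose weights the scale can tell apart, and weigh a random $1/s$ fraction of their coins. Often exactly one counterfeit is included. Comparisons then reveal which bucket it came from.

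**Similar weights form a ruler.** Unions of $1,2,3,\dots$ buckets of nearly equal weight calibrate the scale, up to an error of about one bucket. A Hadamard transform reduces this error enough to use Lemma 5. Such transforms were used against bounded noise by Dwork and Yekhanin (2008) and by Li and Wang (2021).

**Cancellation must be screened out.** A bucket may hide two huge weights that cancel, and splitting them would overflow the ruler. Testing every bucket thoroughly would cost too much. We instead test groups of doubly exponentially growing size against growing thresholds, at constant cost per bucket. Enlarging the groups as errors become rarer is also a feature of the guess-and-fix method described by Choi (2013).

### 3.2. Algorithm Description

Let $\alpha>0$ be a small absolute constant, and set
$$N=s^{52},\qquad M=s^{50},\qquad r=s^{49},\qquad R=2s^{48}.$$
Every bucket has a *candidate set*, initially the whole bucket.

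**Main procedure.** Repeat the following round.

1. Call FIND up to $\lceil N/\log s\rceil$ times, each time outputting and deleting the returned coin. Halt if it says "none".
2. Start with $p=2^{-\lceil\log4\nu\rceil}$ and double it up to $1/2$. For each value, weigh a fresh random set containing each coin with probability $p$. Keep the first $p$ that gives a non-zero weight. End the round if there is none, or if $\alpha pN>1$.
3. Independently put each coin into at most one of $N$ buckets, choosing each bucket with probability $\alpha p$. Weigh the buckets. Perform Steps 4–6 on the positive buckets, and then on the negative ones with $w$ replaced by $-w$.
4. Compare all pairs of buckets, and list them in an increasing order that respects every strict outcome. Cut the list into blocks of $M$ buckets, dropping the remainder. For each block except the first and last, weigh a union $P$ of $r+1$ buckets of the preceding block and a union $Q$ of $r$ buckets of the following block. Call the block *loose* if the outcome is $w(Q)>w(P)$, and *tight* otherwise.
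5. Number the loose blocks consecutively and divide them into four classes modulo 4. Take the blocks of each class $s$ at a time, dropping the remainder. Rearrange these $s$ blocks into $M$ groups, each with one bucket from every block. Run SEARCH-SEPARATED on each group.
6. In each tight block, reserve $2R$ buckets as a ruler. Weigh the unions $P_j$ of its first $j$ buckets, for $1\le j\le2R$. Divide the other buckets into batches of $s^8$. Run SCREEN and then SEARCH-SIMILAR on each batch.
7. Weigh every candidate set that consists of one coin. If its weight is non-zero, output and delete that coin.

**SEARCH-SEPARATED.** Make $256s\ell$ trials. In each, weigh a random set $Z$ containing each coin of the group with probability $1/s$. If $Z$ compares as "$\approx$" with some bucket of the group, take the first such bucket $A$ and weigh $Z\cap A$. If this weight is non-zero, intersect the candidate set of $A$ with $Z$.

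**MEASURE$(S)$.** Weigh $S\cup P_R$ and compare it with $P_1,\dots,P_{2R}$. Return the number of outcomes "$>$", minus $R$.

**SCREEN.** Let $g_j=2^{2^j}$, and define $J$ by $g_J=s^8$. For $j=0,\dots,J-1$, divide the batch into groups of $g_j$ buckets. For each group, apply MEASURE to $g_j/2^j$ independent uniformly random subsets of its coins. If any result exceeds $g_j^6+2$ in absolute value, discard all buckets of the group, replacing them by empty sets.

**SEARCH-SIMILAR.** Arrange the batch into $s^6$ groups of $s^2$ buckets. Repeat the following $2\ell$ times.

1. Split each candidate set into $s$ nearly equal parts, and let $z(u)$ be the index of the part containing $u$. Apply Lemma 5 to the candidate sets of each group.
2. For each $i\le5s^2$, take the $i$-th set of every group. These $s^6$ sets are disjoint. For each row of a Hadamard matrix of order $s^6$, apply MEASURE to the union of the sets with sign $+$ and to the union of those with sign $-$, and take the difference. Invert the Hadamard matrix to estimate the weights of the individual sets.
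3. For each bucket, evaluate the signed sum of Lemma 5 on these estimates and round it to an integer. If this integer indexes a part, weigh that part. If its weight is non-zero, make it the new candidate set.

### 3.3. Analysis

We first study one round, considering the positive buckets. A bucket is *single* if it holds exactly one counterfeit. That coin never leaves its candidate set, since every update is confirmed by a non-zero weight.

**Lemma 7** *The bucket weights in a tight block are within a factor $1+2/r$ of each other. Two different buckets in a group of Step 5 have weights for which "$\approx$" is not allowed.*

**Proof** Put $\gamma=1/(1-\eta)$. Strict outcomes are truthful, so the order in Step 4 exists. If a bucket of weight $a$ precedes one of weight $b$, then $a\le\gamma b$.

For weights $a,b$ in a tight block,
$$ra/\gamma\le w(Q)\le\gamma w(P)\le\gamma^2(r+1)b.$$
So $a/b\le\gamma^3(1+1/r)\le1+2/r$.

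Now let $a$ lie at least two blocks before a loose block, and $b$ at least two blocks after it. Then
$$(r+1)a/\gamma\le w(P)<w(Q)\le r\gamma b.$$
So $b/a>(1+1/r)/\gamma^2>\gamma$, which rules out "$\approx$". Any two blocks of one class in Step 5 have such a loose block between them. ∎

**Lemma 8** *If a group of Step 5 holds at most $2s$ counterfeits, then* SEARCH-SEPARATED *identifies the counterfeit of each single bucket with probability at least $1/2$.*

**Proof** Let $u$ be that counterfeit. Call a trial a *hit* if $u$ is the only counterfeit in $Z$. A hit has probability at least $s^{-1}(1-1/s)^{2s}\ge1/(16s)$. By Chebyshev's inequality, there are at least $2\ell$ hits with probability at least $0.9$.

In a hit, $w(Z)=w(u)$. By Lemma 7, the only bucket that compares as "$\approx$" is the bucket of $u$, so its candidate set is intersected with $Z$.

Which trials are hits does not depend on the choices made for genuine coins. A genuine coin therefore survives $2\ell$ hits with probability $s^{-2\ell}\le\nu^{-2}$. A union bound finishes the proof. ∎

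In a tight block, take the smallest bucket weight as the unit. The algorithm does not need to know this unit.

**Lemma 9** *Let $S$ be disjoint from the ruler. Then* MEASURE$(S)$ *differs by at most $2$ from $w(S)$ truncated to $[-R,R]$.*

**Proof** Lemma 7 gives $j\le w(P_j)\le j+8/s$. Put $y=w(S\cup P_R)$. The outcome "$>$" against $P_j$ is possible only if $y>j$. It is forced if $y\ge j+1/2$, because then $(1-\eta)y>j+8/s$.

So the number of these outcomes is within $3/2$ of $y$ truncated to $[0,2R]$. Finally, $y-R$ is within $8/s$ of $w(S)$. ∎

The *mass* of a set of coins is the sum of their absolute weights. Call a bucket *lost* if SCREEN discards it, or if its batch has mass above $s^{48}$ after SCREEN. Write $c(A)$ for the number of counterfeits in a bucket $A$.

**Lemma 10** *The expected number of lost buckets in a batch is $O\big(\sum_Ac(A)(c(A)-1)\big)$, where $A$ runs over the batch.*

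**Proof** For $0\le j\le J$, *blame* a bucket at level $j$ if its mass exceeds $g_j^5$ and it survives all levels before $j$. A single bucket has mass at most 2 and is never blamed.

A group at level $j$ with no blamed bucket has mass at most $g_j^6$, so it passes by Lemma 9. A batch with no bucket blamed at level $J$ ends with mass at most $g_J^6=s^{48}$. Hence it suffices to charge $g_j$ losses for each blame at level $j$.

Suppose that $A$ has mass above $g_{j+1}^5=g_j^{10}$ and that $c(A)\le g_j$. Then it holds a coin of absolute weight above $g_j^9$. Of two sets that differ only in this coin, one has absolute weight above $g_j^9/2>g_j^6+4$. Since also $R>g_j^6+4$, each test at level $j$ discards $A$ with probability at least $1/2$.

The expected charge to a bucket with $c\ge2$ counterfeits is therefore at most
$$g_0+\sum_{j\ge0}g_j^2\,2^{-g_j/2^j}+\sum_{j:\,g_j<c}g_j^2=O(c^2).\qquad∎$$

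**Lemma 11** *In a batch of mass at most $s^{48}$,* SEARCH-SIMILAR *identifies the counterfeits of all but $O(s^6)$ of the surviving single buckets.*

**Proof** No measured weight is truncated, so each Hadamard coordinate has error at most 4. By orthogonality, the $s^6$ errors left after one inversion have squares summing to at most 16. Only $O(s^2)$ of them exceed $1/(12s)$ in absolute value.

An iteration has $5s^2$ inversions. Such large errors therefore affect $O(s^4)$ groups, which contain $O(s^6)$ buckets.

Consider a single bucket in any other group, with counterfeit $u$. Its signed sum is estimated with error at most $(2s+1)/(12s)\le1/4$. The true value $z(u)w(u)$ is within $2s/r$ of $z(u)$. So rounding gives $z(u)$, and the candidate set is replaced by the part containing $u$.

After $\ell$ such successes only $u$ remains. There are $O(\ell s^6)$ failures over the $2\ell$ iterations, so only $O(s^6)$ buckets fail more than $\ell$ times. ∎

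**Proof of Lemma 6** *Error bound.* Every output is confirmed by a non-zero weight. A counterfeit is missed only if FIND wrongly says "none". There are at most $\nu+1$ calls of FIND, so the algorithm is reliable. There are also at most $\nu+1$ rounds, so the time is polynomial.

*Query complexity.* SCREEN makes at most $\sum_j2^{-j}\le2$ queries per bucket, and each search procedure makes $O(\ell)$ per bucket. A round thus costs $O(N\ell)$ queries.

Suppose $k'\ge N$ counterfeits remain after Step 1. Let $p^*$ be the power of two with $1/4\le k'p^*<1/2$. Step 2 stops before $p^*$ with probability at most $\sum_{p<p^*}k'p\le1/2$. The set drawn for $p^*$ holds exactly one counterfeit with probability at least $1/8$. So $p^*$ is selected with probability at least $1/16$, and it satisfies $\alpha p^*N\le1$.

Condition on this event. Let $\sigma$ be the number of single buckets, and let $\Phi=\sum_Ac(A)(c(A)-1)$ over all buckets. Then
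$$\mathbb E\sigma\ge\alpha N/8,\qquad\mathbb E\Phi\le\alpha^2N.$$

Only $O(N/s)$ non-zero buckets are dropped, lie in an end block, or belong to a ruler. At most $\Phi$ buckets lie in groups of Step 5 with more than $2s$ counterfeits. By Lemmas 8, 10 and 11, the expected number of counterfeits found is at least
$$\frac{\alpha N}{16}-C\alpha^2N-\frac{CN}{s}$$
for an absolute constant $C$. Choose $\alpha$ small, and then $s_0$ large, so that this is at least $\alpha N/32$.

Hence the expected number of rounds with $k'\ge N$ is $O(k/N)$. Once $k'<N$, Step 1 finishes the search within $O(\log s)$ rounds. The expected total is $O(k\ell+N\ell\log s)=O(k\ell+s^{52}\log\nu)$. ∎

## 4. Graph Finding Algorithm

Edges that have been found cannot be subtracted, and they may hide lighter ones. We therefore divide the edges among partite instances and solve each instance through coin weighing.

### 4.1. Partite Instances

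**Lemma 12** *For each $d$ there is a constant $c_d\ge52$ with the following property. For admissible $s$, a $d$-partite instance of size $\nu$ with an unknown number $k$ of edges can be solved reliably, in polynomial time, with an expected $O(k\ell+s^{c_d}\log\nu)$ queries.*

**Proof** Lemma 6 is the case $d=1$. For $d\ge2$, put
$$\Delta=s^{c_{d-1}+1},\qquad B=s\Delta,\qquad b=s^{53}B^{d-1}=:s^{c_d}.$$
Note that $c_d\ge107$. Call the vertices of $V_1$ *rows*, and call a row *active* if it lies on an edge. Fixing subsets of $V_2,\dots,V_d$ turns the rows into coins.

*Finding the active rows.* Call FIND with the known active rows deleted, and stop if it says "none". Otherwise record the row of the returned edge. Then fix uniformly random subsets of $V_2,\dots,V_d$, apply Lemma 6 to the remaining rows, and record the rows it returns. Repeat.

Each remaining active row is recorded with probability at least $2^{-d}$ per repetition. So the expected number of repetitions is $O(\log(k+2))$. Each call of Lemma 6 returns all its counterfeits with probability at least $1/2$, so the calls involve at most $2k$ counterfeits in expectation. Since $s^{52}\log(k+2)=O(k/s+s^{105})$, this stage is within the claimed cost.

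*Hashing the other parts.* Divide the active rows into batches of $b$, the last possibly smaller. For each batch make $T=O(\ell)$ independent passes.

In a pass, hash each of $V_2,\dots,V_d$ uniformly into $B$ values. This gives $B^{d-1}$ cells, each a tuple of subsets. For each cell, apply Lemma 6 to the batch with size parameter $b$. This reports the rows that have non-zero weight in that cell. All reports of a pass are correct with probability at least $1-B^{d-1}/b\ge1-1/s$.

Since $\log b=O(\log s)$, a pass on a batch with $k'$ edges has expected cost
$$O(k'+B^{d-1}s^{52}\log s)=O(k'+b).$$
All passes together cost $O((k+b)\ell)$.

*Decoding.* Call a row *heavy* if some pass reports it in more than $\Delta$ cells. A heavy row lies on more than $\Delta$ edges, and we find them by the induction hypothesis. As $s^{c_{d-1}}\log\nu\le\Delta\ell$, this costs $O(\ell)$ per edge.

For any other row $x$, consider each tuple $y\in V_2\times\dots\times V_d$. If most passes report $x$ in the cell of $y$, weigh the potential edge $(x,y)$ and output it if its weight is non-zero.

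*Correctness.* Fix $x$, and call a vertex a *neighbor* if it shares an edge with $x$. There are two cases.

Suppose each part has fewer than $4\Delta$ neighbors. Fix $y$. With probability at least $1-4d/s$, no coordinate of $y$ collides with a different neighbor in its part. The weight of $x$ in the cell of $y$ is then exactly $w(x,y)$. So each pass votes correctly on $(x,y)$ with probability $1-O(1/s)$.

Suppose instead that some part has $4\Delta$ neighbors, and fix these. Each vertex of this part has a *slice*: the array of weights of its edges with $x$, indexed by the remaining parts. Call a hash value *occupied* if the slices sent to it have non-zero sum. Hash the fixed neighbors last.

- If at least $6\Delta$ values are occupied beforehand, at least $2\Delta$ remain occupied.
- Otherwise, each fixed neighbor meets an occupied value or another fixed neighbor with probability at most $10/s$. By Markov's inequality, at least $2\Delta$ values end up occupied with probability at least $1-20/s$.

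Hashing a further part sends a non-zero array to zero with probability at most $1/B$. Indeed, once all but one of its non-zero slices are placed, at most one place for the last slice gives zero. So $2\Delta$ given non-zero arrays all survive with probability at least $1-2d/s$. Each pass therefore declares $x$ heavy with probability $1-O(1/s)$.

These bounds hold conditionally on all earlier passes. In either case, the probability that at least half the passes go wrong is at most
$$2^T\,O(1/s)^{T/2}\le s^{-T/4}.$$
For $T$ a large enough multiple of $\ell$, a union bound over all $(x,y)$ gives reliability. It also shows that the expected number of non-edges weighed in decoding is $O(1)$. ∎

**Corollary 13** *For $2\le t\le\min\{\nu,1/\eta\}$, a $d$-partite instance with $k$ edges can be solved reliably with an expected $O(k\log\nu/\log t+t\log\nu)$ queries.*

**Proof** Take the largest $s=2^{2^i}$ with $s^{c_d}\le t$. If $s\ge s_0$, apply Lemma 12 and note that $\log s=\Theta(\log t)$. If there is no such $s\ge s_0$, then $t=O(1)$ and Lemma 4(b) applies. ∎

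### 4.2. Cross-Additive Queries

**Proof of Theorem 2** Use Corollary 13 with $\nu=n^d$ and $t=\min\{L,\max\{2,m^{1/4}\}\}$, so that $\log t=\Theta(\log L)$. For $d=1$ this is the theorem.

For $d\ge2$, assign the vertices independently and uniformly to $q=\lceil m^{1/(4d)}\rceil$ parts. Solve the instance given by each set of $d$ distinct parts. Since $q^dt=O(\sqrt m)$, the expected cost is $O(m\log n/\log L)$.

The remaining edges have two vertices in one part, and their expected number is $O(m/q)$. Draw $O(\log m)$ independent random colorings of the vertices with $d$ colors. With probability at least $1-1/m$, each edge receives all $d$ colors in some coloring.

For each coloring and each sequence $(P_1,\dots,P_d)$ of parts with a repetition, solve the instance whose $i$-th set consists of the vertices of color $i$ in $P_i$. These instances contain only remaining edges. Their expected total cost is
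$$O\big((m/q+\sqrt m)\log m\log n\big)=O(m\log n/\log m).$$
A union bound over all calls completes the proof. ∎

### 4.3. Additive Queries

Corollary 13 now applies only between independent sets. A dense graph may force $\Theta(m)$ pairs of such sets, so we cannot afford even a logarithmic overhead per pair. We adapt the parameters of each call to the degrees involved, accept some failures, and repair them at the end.

**Proof of Theorem 1** By Lemma 4(c), we may assume that $m$ is large. Put $\lambda=\log n/\log L$, and note that $\lambda\ge1/2$.

*Step 1: degree bounds and independent sets.* Assign the vertices independently and uniformly to $q=\lceil m^{1/8}\rceil$ parts. Find the edges inside the parts by Lemma 4(c), with $\nu=n$. The expected cost is $O((m/q+q)\log n)=O(m\lambda)$.

Abort if there are more than $2m/q$ such edges. The events that different edges fall inside parts are pairwise independent, so this has probability at most $q/m$.

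Let $\delta(v)$ be the degree of $v$ inside its part. Let $D(v)$ be the least power of two that is at least $\max\{m^{1/4},2q\delta(v)\}$. By Chernoff's bound, $\deg v\le D(v)$ for all $v$, except with probability $2m\exp(-\Omega(m^{1/8}))$.

Let $D_0$ be the least power of two that is at least $m^{1/4}$, and let $W=\{v:D(v)>D_0\}$. Then
$$\sum_{v\in W}D(v)\le4q\sum_v\delta(v)\le16m,\qquad|W|\le16m^{3/4}.\tag{1}$$

Put $V_D=\{v:D(v)=D\}$ and $K_D=\max\{\sqrt m/D,\ D/\sqrt m\}$. Greedy coloring within each part divides $V_D$ into at most $q(D/(2q)+1)\le2D$ independent sets. For $D>D_0$, cut these further into at most $3D$ sets of size at most $\lceil|V_D|/D\rceil$. Call the resulting non-empty sets *pieces*.

By (1), $V_D$ has at most $16\sqrt m/K_D$ pieces. For $D>D_0$, each of them has at most $17K_D^2$ vertices.

*Step 2: pairs of pieces.* Take two pieces, from $V_D$ and $V_{D'}$, and put $\kappa=K_DK_{D'}$. Apply Corollary 13 to them with
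$$t=\min\{L,\max\{2,\sqrt\kappa\}\},\qquad
\nu=\begin{cases}17\kappa^2&\text{if }D,D'>D_0,\\ \max\{n,17\kappa^2\}&\text{otherwise.}\end{cases}$$

We always have $\kappa\le256m$, and in the second case $\kappa\ge m^{1/4}/2$. It follows that $\log\nu/\log t=O(\lambda)$. A pair with $k$ edges therefore costs
$$O((k+t\log t)\lambda)=O((k+\kappa^{3/4})\lambda).$$

There are $O(m/\kappa)$ pairs for given $D,D'$. Since $D$ runs over powers of two, the total is
$$O(m\lambda)\Big(1+\Big(\sum_DK_D^{-1/4}\Big)^2\Big)=O(m\lambda).$$

Take the failure probability of each call to be at most $\nu^{-4}$. With probability $1-O(1/m)$, all calls that involve $V_{D_0}$ succeed. Any edge still missing then lies inside $W$. Each edge inside $W$ is missing with probability at most $1/\kappa$, for the $\kappa$ of its pair.

*Step 3: repair.* We use peeling, as in invertible Bloom lookup tables (Goodrich and Mitzenmacher, 2011), with random proper colorings in place of hash functions.

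Process $W$ in non-decreasing order of $D(v)$. At a vertex $x$, put $D=D(x)$, and assume inductively that all edges among the earlier vertices are known. Let $Y$ be the set of earlier vertices not yet known to be adjacent to $x$.

Color $Y$ eight times independently, with $17D$ colors. In each coloring, the vertices choose in turn, uniformly among the colors not taken by their neighbors. At least $16D$ colors are always available.

For each color class $C$, query $\{x\}\cup C$. Only missing edges at $x$ contribute to its weight. While some class has non-zero weight, find a neighbor of $x$ in it by binary search. Delete that neighbor from its eight classes, and query these classes again.

Suppose this ends with a non-empty set $Z$ of neighbors not found. Then no class contains exactly one vertex of $Z$. So $j=|Z|\ge2$, and in each coloring at least $j/2$ vertices of $Z$ repeat a color already used on $Z$. For a fixed $Z$ and one coloring, this has probability at most
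$$2^j\big(j/(16D)\big)^{j/2}=\big(j/(4D)\big)^{j/2}.$$
As $x$ has at most $D$ neighbors, the failure probability at $x$ is at most
$$\sum_{j=2}^D\Big(\frac{eD}j\Big)^j\Big(\frac j{4D}\Big)^{4j}
\le\sum_{j=2}^D\Big(\frac e{256}\Big)^j\Big(\frac jD\Big)^6=O(D^{-6}).$$
By (1) and $D\ge m^{1/4}$, Step 3 fails with probability $O(m^{-3/4})$.

The initial class queries number $O(m)$, again by (1). To keep the binary searches cheap, put $\Pi(C)=\sum_{y\in C}D(y)^2$. Search $C$ along a binary tree in which $y$ has depth at most $\lceil\log(\Pi(C)/D(y)^2)\rceil$. Kraft's inequality provides such a tree.

Two given vertices receive the same color with probability at most $1/(16D)$. Hence, by (1), the class $C$ of $y$ satisfies
$$\mathbb E\,\Pi(C)\le D(y)^2+\frac1{16D}\sum_{y'\in Y}D(y')^2\le D(y)^2+m.$$
Sum over the eight colorings and apply Jensen's inequality. A missing edge $xy$ then costs an expected $O(\log2K_{D(y)})=O(\log2\kappa)$ queries. It is missing with probability at most $1/\kappa$. So, up to the first failure, Step 3 has expected cost $O(m)$.

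*Cost after a failure.* If Step 3 reaches $|W|^2$ queries or runs out of colors, query all pairs in $W$ instead. If the whole algorithm reaches $n^2$ queries, query all pairs of vertices.

Lemma 4(c) can be made to fail with total probability at most $n^{-4}$, which adds $O(1)$ to the expected cost. A wrong degree bound or a peeling failure adds $O(m^{-3/4}|W|^2)=O(m)$. The expected number of queries is thus $O(m\lambda)$, the time is polynomial, and the error probabilities sum to $O(m^{-1/2})$. ∎

## References

D. Angluin and J. Chen. Learning a hidden hypergraph. *Journal of Machine Learning Research*, 7:2215–2236, 2006.

D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *Journal of Computer and System Sciences*, 74(4):546–556, 2008.

N. H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. In *COLT*, 2009.

N. H. Bshouty and H. Mazzawi. On parity check $(0,1)$-matrix over $\mathbb Z_p$. In *SODA*, 2011.

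S.-S. Choi. Polynomial time optimal query algorithms for finding graphs with arbitrary real weights. In *COLT*, 2013.

S.-S. Choi and J. H. Kim. Optimal query complexity bounds for finding graphs. *Artificial Intelligence*, 174(9–10):551–569, 2010.

B. Doerr and C. Winzen. Ranking-based black-box complexity. *Algorithmica*, 68(3):571–609, 2014.

C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.

A. Emad and O. Milenkovic. Semiquantitative group testing. *IEEE Transactions on Information Theory*, 2014.

J. Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

M. T. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. In *Allerton*, 2011.

J. H. Kim. Finding weighted graphs by combinatorial search. arXiv:1201.3793, 2012.

Y.-H. Li and I-H. Wang. Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements. arXiv:2101.12653, 2021.

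B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8(4):477–490, 1965.

H.-P. Wang, R. Gabrys, and A. Vardy. Tropical group testing. *IEEE Transactions on Information Theory*, 2023.

## Appendix A. Proof of Theorem 3

Counting the possible answers is not enough. Even for constant $\eta$ there are about $\log m$ distinguishable weights, so counting would lose a factor $\log\log m$. We show that an answer of unexpected magnitude reveals much about individual edges, and that this cannot happen often. Entropies are in nats.

**Proof of Theorem 3** Put $b=\lfloor\binom nd/m\rfloor\ge2$. Take $m$ disjoint sets of $b$ potential edges, and choose one edge uniformly and independently from each. Let $X$ be the resulting hypergraph, and let $X_e$ indicate whether $e$ is an edge. Then
$$H(X)=m\ln b,\qquad\sum_eH(X_e)\le m(\ln b+1)\le\tfrac52\,m\ln b.\tag{2}$$

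For $\eta>0$, partition the possible weights into $\{0\}$ and the intervals $[(1+\eta)^i,(1+\eta)^{i+1})$, $i\ge0$. For $\eta=0$, use single integers. Answer each query with the interval containing its weight. The left endpoint is a reading with relative error at most $\eta$. These answers also implement an $\eta$-scale, with "$\approx$" for equal intervals.

Condition on the algorithm's random bits and on a history of answers. Let $Q$ be the next query and $A$ its answer. Under this conditioning, define
$$p_e=\Pr[X_e=1],\quad p_{e,a}=\Pr[X_e=1\mid A=a],\quad\mu=\sum_{e\in Q}p_e,\quad\mu_a=\sum_{e\in Q}p_{e,a}.$$
Relative entropy dominates squared Hellinger distance. Together with the triangle inequality in $\ell_2$, this gives
$$\sum_eI(X_e;A)\ge\mathbb E\sum_{e\in Q}\big(\sqrt{p_{e,A}}-\sqrt{p_e}\big)^2\ge\mathbb E\big(\sqrt{\mu_A}-\sqrt\mu\big)^2.\tag{3}$$

By Gibbs' inequality,
$$H(A)\le\frac1{10}\,\mathbb E\big(\sqrt{\mu_A}-\sqrt\mu\big)^2+\ln\sum_a\exp\Big(-\frac{(\sqrt{\mu_a}-\sqrt\mu)^2}{10}\Big),\tag{4}$$
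where $a$ runs over the answers of positive probability.

The last sum has at most $m+1$ terms. For $\eta>0$ it is also $O(1/\eta)$. Indeed, $\mu_a$ lies in the interval $a$, and for each integer $j\ge0$ only $O(1/\eta)$ intervals meet $[j^2,(j+1)^2)$. So the sum is $O(L)$, and (3) and (4) give
$$H(A)\le\frac1{10}\sum_eI(X_e;A)+O(\log L).$$

Let $T$ be the number of queries. Average over histories, sum over the steps, and apply the chain rule separately to each $X_e$. By (2), the information that the transcript carries about $X$ is at most
$$\tfrac14\,m\ln b+O(\log L)\,\mathbb ET.$$
By Fano's inequality, success with probability $2/3$ requires at least $\frac23m\ln b-\ln2$. Since $m\ge3$ and $b\ge2$, we conclude that $\mathbb ET=\Omega(m\log b/\log L)$. ∎
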